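\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wa}{\operatorname{wa}}
\newcommand{\con}{\operatorname{con}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sZ}{\mathsf{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Connectivity and convergence time of many-action games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
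\maketitle

\begin{abstract}
\noindent We study best-response dynamics in typical generic $k$-action games in which each player's preferences depend only on her own action and those of her neighbours in a network. When the network is complete and the number of players is fixed, it is known that a constant fraction of the games with a pure Nash equilibrium have profiles from which no best-response path reaches one. We show that this is exceptional. Fix any strongly connected network that is neither complete nor a directed cycle, and let $k\to\infty$. In almost every game with a pure Nash equilibrium, an equilibrium can be reached from every profile, and we find the limiting fraction of these games that are connected. On the same networks, best-response dynamics with inertia or in random order typically need $k^{\tau}$ steps to converge, up to polylogarithmic factors, where $\tau$ is the least number of players whose removal destroys all directed cycles. For undirected networks $\tau$ is the vertex cover number. We also prove the reachability statement for connected, incomplete, undirected networks with up to $k^{1/50}$ players and maximum degree at most $\frac12\log_2k$.
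\end{abstract}

\section{Introduction}

Nash equilibrium is easier to defend as a prediction if players who follow simple rules end up playing it. \citet{HM06} proved that no uncoupled, stationary dynamic with one period of recall achieves this in every game with a pure Nash equilibrium. \citet*{JSST23,JSST26} asked what happens in a typical game. They showed that almost every generic many-player game with a pure Nash equilibrium is \emph{connected}: best-response paths lead from each non-equilibrium profile to each equilibrium. With a fixed number $n$ of players and many actions, the answer is different. The connected fraction tends to $0$ when $n=2$, and to a constant $1-\zeta_n<1$ when $n\geq3$.

In those results every player reacts to every other. In many economic and distributed systems a player reacts only to a few neighbours. Such games form a vanishing fraction of all games, so results about almost all games say nothing about them. They also contain far less randomness. If each player has at most $d$ neighbours, then at most $nk^d$ best responses determine a graph on $k^n$ profiles.

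Here we determine the typical connectivity of many-action games on every fixed strongly connected network (Theorem~\ref{thm:class}). The two known failures belong to two exceptional families: the two-player network is a directed cycle, and the others are complete. On every other such network, almost every game with a pure Nash equilibrium has a best-response path to equilibrium from each profile. In particular, if $n\geq3$, deleting one arc from the complete network removes the obstruction measured by $\zeta_n$ (for $n=3$ a different obstruction to connectedness appears, which is harmless for convergence). For undirected networks of at most logarithmic degree, we can also let the number of players grow as a small power of $k$ (Theorem~\ref{thm:large}).

Connectivity does not say how long convergence takes, a limitation that \citet*{JSST23} point out. On all the non-exceptional fixed networks we find the convergence time up to polylogarithmic factors (Theorem~\ref{thm:time}). Its exponent is the feedback vertex number of the network.

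\paragraph*{Roadmap} Sections~\ref{sec:model}--\ref{sec:related} contain the definitions, the results and the related work. Section~\ref{sec:tables} states the main technical theorem, and Section~\ref{sec:deduce} deduces Theorems~\ref{thm:class} and~\ref{thm:time}. The supporting results are proved in Sections~\ref{sec:prelim}--\ref{sec:regen}, and Theorem~\ref{thm:large} in Section~\ref{sec:large}.

\subsection{Model}\label{sec:model}

A \emph{network} is a directed graph $D$ without loops on the player set $[n]$, where $n\geq2$. An arc $j\to i$ means that $i$ reacts to $j$, and $N(i)$ is the set of in-neighbours of $i$. We regard an undirected edge as two opposite arcs. The network is \emph{complete} if all $n(n-1)$ arcs are present. Cycles are directed and may have length two. We write $\tau(D)$ for the least size of a set of vertices that meets every cycle. For an undirected graph this is the vertex cover number.

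A \emph{generic $k$-action game on $D$} gives each player $i$ the action set $[k]$ and a complete, transitive preference relation on $[k]^{N(i)\cup\{i\}}$, with no indifference between two outcomes that differ only in her own action. Let $\cG(D,k)$ be the finite set of these games. Each player has a unique best response at each profile $x\in[k]^n$, and she is \emph{satisfied} at $x$ if she is playing it. An \emph{equilibrium}, always meaning a pure Nash equilibrium, is a profile at which everyone is satisfied.

In a \emph{best-response path}, each step consists of one unsatisfied player switching to her best response. A profile \emph{reaches} another if such a path, possibly trivial, leads from the first to the second. A game is \emph{weakly acyclic} if every profile reaches an equilibrium \citep{Young93}. It is \emph{connected} if it has an equilibrium and every non-equilibrium profile reaches every equilibrium. Among the games in $\cG(D,k)$ with an equilibrium, let $\wa(D,k)$ be the fraction that are weakly acyclic and $\con(D,k)$ the fraction that are connected.

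We consider only strongly connected networks. These include all connected undirected graphs.

\subsection{Results on game connectivity}

\begin{theorem}\label{thm:class}
Fix a strongly connected network $D$, and let $k\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $D$ is a directed cycle, then $\wa(D,k)\to0$ and $\con(D,k)\to0$.
\item If $D$ is complete and $n\geq3$, then $\wa(D,k)$ and $\con(D,k)$ have limits strictly between $0$ and $1$.
\item In every other case,
\[
\wa(D,k)\to1\qquad\text{and}\qquad \con(D,k)\to\frac{e^{q}-q}{e-1},
\]
where $q=e^{-\ell}$ and $\ell$ is the number of players of out-degree one.
\end{enumerate}
\end{theorem}

Part (ii) comes from \citet*{JSST26}, and (i) is a birthday argument that is well known for $n=2$. The new content is (iii). It gives $\con(D,k)\to1$ when all out-degrees are at least two. When $\ell>0$, connectedness fails only because some profiles one step from an equilibrium can do nothing but return to it. On an undirected path with at least three vertices, for example, the limit is about $0.588$.

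Our second result allows the network to grow.

\begin{theorem}\label{thm:large}
There are absolute constants $C$ and $k_0$ such that the following holds for $k\geq k_0$. Let $G$ be a connected, incomplete, undirected graph with at most $k^{1/50}$ vertices and maximum degree at most $\frac12\log_2k$. Then at least a third of the games in $\cG(G,k)$ have an equilibrium, and
\[
\wa(G,k)\geq1-Ck^{-1/4}.
\]
If $G$ has minimum degree at least two, then also $\con(G,k)\geq1-Ck^{-1/4}$.
\end{theorem}

\subsection{Implications for adaptive dynamics in games}

Let $\rho$ be a probability distribution on the subsets of $[n]$ that gives positive probability to every singleton. In the \emph{$\rho$-dynamic} $(X_t)_{t\geq0}$, a set of players is drawn independently from $\rho$ at each step, and its members simultaneously best respond to the current profile. The uniform distribution on singletons gives best response in random order. A product distribution gives best response with inertia, which is a simple adaptive dynamic in the sense of \citet*{JSST26}. Every $\rho$-dynamic converges almost surely to an equilibrium in a weakly acyclic game. Let $T_{\rm eq}$ be the first time at which $X_t$ is an equilibrium.

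\begin{theorem}\label{thm:time}
Fix $\rho$ and a strongly connected network $D$ that is neither complete nor a directed cycle, and put $\tau=\tau(D)$. There is a constant $C$ such that the following hold as $k\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item In all but a vanishing fraction of the games in $\cG(D,k)$ with an equilibrium, the expectation of $T_{\rm eq}$ is at most $k^{\tau}(\log k)^C$ from every initial profile.
\item If the game is uniformly random and the initial profile is chosen independently of it, then $\Prob\big(T_{\rm eq}\leq k^{\tau}/(\log k)^{C}\big)\to0$.
\item In all but a vanishing fraction of the games in $\cG(D,k)$ without an equilibrium, the dynamic has a unique closed class and mixing time at most $(\log k)^C$.
\end{enumerate}
\end{theorem}

Thus the convergence time is $k^{1+o(1)}$ on a star with at least two leaves, and $k^{\lceil n/2\rceil+o(1)}$ on an undirected cycle with $n\geq4$ vertices. For random-order play, (c) says that a typical game without an equilibrium has a unique sink equilibrium in the sense of \citet{GMV05}. We do not optimise $C$, and we do not prove a time bound for growing networks.

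\subsection{Related work in game theory}\label{sec:related}

The closest work is \citet*{JSST26}, which treats complete networks with many actions. For complete networks with many players, see \citet{BGS93}, \citet{ACSZ21} and \citet*{JSST23}. The two-player case is studied by \citet{ACH21}, \citet{H23} and \citet{KLZ26}. Like \citet*{JSST26}, we explore the game from a given profile until we have many independent chances of success. Their proof then uses the independence of the two-player subgames obtained by fixing all other actions. On a sparse network these subgames share their best responses, so our argument proceeds differently.

Games on networks were formalised by \citet{KLS01}. \citet{DDM11} and \citet{DGS07} study the existence of equilibria in random games on networks, and our moment calculations for the number of equilibria are of the kind used in the former. We know of no earlier result on connectivity or convergence time for random many-action games on incomplete networks.

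Several ideas come from outside game theory. Letting words of updates act on profiles is standard for automata networks \citep{GR18}. So are the facts that acyclic networks converge \citep{Robert80} and that there are at most $k^{\tau}$ fixed points \citep{Riis07,Aracena08}. Our token arguments use sliding puzzles on graphs, as in \citet{Wilson74}. On a three-vertex path, the central player repeatedly applies a random binary operation to her own earlier actions, and our result for that network is akin to the theorem of \citet{Murskii75} on random finite algebras.

\section{Random best-response tables}\label{sec:tables}

From now on we treat the action sets as disjoint copies $A_1,\dots,A_n$ of $[k]$, and call their elements \emph{symbols}. The \emph{entry} of player $i$ at a profile $x$ is $e_i(x)=(i,x_{N(i)})$. The symbols of $x_{N(i)}$ are its \emph{inputs}, and its \emph{value} $f(e_i(x))\in A_i$ is the best response of $i$. In a uniformly random game the values of the entries are independent and uniform, since we may relabel the actions of $i$ separately for each $x_{N(i)}$. Unless stated otherwise, $k\to\infty$ and constants may depend on $D$ and $\rho$.

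A \emph{letter} is a set of players, and we write $i$ for the letter $\{i\}$. For a word $w$, let $x\cdot w$ be the profile obtained from $x$ by letting the letters of $w$ best respond in turn. A word is \emph{sequential} if its letters are singletons.

Call a network \emph{branching} if it is strongly connected and is not a directed cycle. It then has a vertex of in-degree at least two and a vertex of out-degree at least two. Its players of out-degree one span no cycle, since no arc could leave such a cycle. The \emph{settling word} lists these players in topological order, and leaves all of them satisfied. A profile is \emph{live} if some player of out-degree at least two is unsatisfied. So the settling word takes every profile to a live profile or an equilibrium.

Our main technical result says that, from a live profile, the dynamic has a good chance of forgetting its past within $O(\log k)$ steps.

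\begin{theorem}\label{thm:regen}
Fix $\rho$ and an incomplete branching network $D$, and put $\tau=\tau(D)$. There are a constant $C$, an integer $t=O(\log k)$ and, for each table $f$, a map $\Phi$ from $[k]^{\tau}$ to profiles, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item A fixed procedure computes $\Phi(u)$ from $u$ by looking up $O(1)$ values of $f$.
\item Every equilibrium is in the image of $\Phi$.
\item Let $\nu$ be the law of $\Phi(u)$ for uniformly random $u$. With high probability over $f$,
\[
\Prob(X_t=y\mid X_0=x)\geq(\log k)^{-C}\,\nu(y)
\]
for every live profile $x$ and every profile $y$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorems \ref{thm:class} and \ref{thm:time}}\label{sec:deduce}

We need two more results, both proved below. A \emph{silent deviation} from an equilibrium $a$ is a profile that differs from $a$ only in the action of one player of out-degree one, and at which the out-neighbour of that player is still satisfied.

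\begin{lemma}\label{lem:poisson}
Fix a strongly connected network with $\ell$ players of out-degree one, and let $q=e^{-\ell}$. The numbers of equilibria without and with a silent deviation converge in distribution to independent Poisson variables with means $q$ and $1-q$.
\end{lemma}

In particular, an equilibrium exists with probability tending to $1-1/e$.

\begin{lemma}\label{lem:query}
Suppose that a randomised procedure adaptively looks up at most $m$ values of $f$ and outputs a profile $x$, having looked up all $n$ entries at $x$. The probability that $x$ is an equilibrium is at most $(m^2/k)^{\tau(D)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(i) Let $D$ be $1\to2\to\dots\to n\to1$. Start from a fixed profile and apply the word $1\,2\cdots(n-1)$. From then on at most one player is unsatisfied, and the players move in cyclic order. The best responses are independent and uniform until some player first repeats an action that she has used, counting the initial action of player $n$. This takes $O(\sqrt k)$ steps in expectation. Play is periodic afterwards, and it is at an equilibrium only if the repeated action was that player's current one. This has probability $O(k^{-1/2})$.

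(ii) The limit of $\con(D,k)$ is Theorem~1 of \citet*{JSST26}. Their proof shows that, with high probability, each equilibrium is reached either from all non-equilibrium profiles or from at most $k^{1.1}$ profiles. It also shows that the numbers of equilibria of these two kinds are asymptotically independent and Poisson, with means $1-\lambda_n$ and $\lambda_n$ for a constant $\lambda_n\in(0,1)$. Hence $\wa(D,k)\to(1-e^{\lambda_n-1})/(1-e^{-1})$.

(iii) Apply Theorem~\ref{thm:regen} with $\rho$ uniform on singletons. With high probability every live profile reaches every equilibrium. We work on this event. If an equilibrium exists, the settling word then shows that the game is weakly acyclic. In particular, a game with exactly one equilibrium is connected.

Suppose that there are at least two equilibria. At a silent deviation from $a$, only the deviating player is unsatisfied, and her move leads to $a$. So if there is a silent deviation, the game is not connected.

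Conversely, suppose that there is no silent deviation. We show that every non-equilibrium profile $x$ reaches a live profile, so that the game is connected. If $x$ does not, the settling word takes it to an equilibrium $a$. So $x$ reaches a profile that differs from $a$ only at one player $i$ of out-degree one. Choose such a profile with $i$ as late as possible in the settling word. The out-neighbour $j$ of $i$ is unsatisfied there. The profile is not live, so $j$ has out-degree one. Hence $j$ comes later than $i$, and $j\not\to i$. Moving $j$ and then $i$ gives a profile that differs from $a$ only at $j$, a contradiction.

By Lemma~\ref{lem:poisson}, the probability that the game is connected therefore tends to
\[
e^{-1}+e^{-(1-q)}\big(1-e^{-q}-qe^{-q}\big)=e^{-1}(e^q-q).
\]
Dividing by $1-e^{-1}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Work on the event in Theorem~\ref{thm:regen}(c). Divide time into \emph{rounds} whose length $t'=O(\log k)$ is $t$ plus the length of the settling word. A round begins with the settling word with probability bounded away from zero. So there is $\eps=(\log k)^{-O(1)}$ such that, from any profile $x$, the law of the profile one round later is at least $\eps\nu_x$. Here $\nu_x$ is either $\nu$ or a point mass at an equilibrium.

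Every equilibrium has $\nu$-measure at least $k^{-\tau}$. If one exists, each round therefore ends at an equilibrium with probability at least $\eps k^{-\tau}$, which proves (a). If none exists, then $\nu_x=\nu$ for all $x$. This is Doeblin's condition: any two copies of the chain can be coupled to meet in each round with probability at least $\eps$. This proves (c).

For (b), generate each round by tossing a coin that shows heads with probability $\eps$, and on heads drawing the new profile from $\nu_x$. Let $M=\lceil2n\log k/\eps\rceil$. Let $\beta(x)$ and $\beta(\nu)$ be the probabilities of reaching an equilibrium within $M$ rounds, starting from $x$ and from $\nu$ respectively.

Suppose that an equilibrium is first seen at the end of round $m$, where $M<m\leq N$. Either the preceding $M$ coins were all tails, or one of those rounds ended with a draw from $\nu$ and an equilibrium followed within $M$ rounds. So from the initial profile $x$,
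\[
\Prob(T_{\rm eq}\leq Nt'\mid f)\leq\beta(x)+N\beta(\nu)+Nk^{-2n}.
\]
Drawing from $\nu$, simulating $M$ rounds and checking the final profile takes $(\log k)^{O(1)}$ look-ups. By Lemma~\ref{lem:query}, the expectations of $\beta(x)$ and $\beta(\nu)$ over $f$ are at most $k^{-\tau}(\log k)^{O(1)}$. Now take $N=\lceil k^\tau/(\log k)^C\rceil$ with $C$ large.
\end{proof}

We now outline the proof of Theorem~\ref{thm:regen}. From a live profile we first find many reachable profiles that share no symbols and about which almost nothing has been revealed (Section~\ref{sec:seeds}). We then count trajectories from these profiles in which $\tau$ specified best responses take prescribed values (Section~\ref{sec:steer}). There is too little randomness for these trajectories to be independent. However, we show that two of them can overlap cheaply only if their words agree over a long stretch, and a correlation inequality does the rest. The combinatorial input is in Section~\ref{sec:words}, and Lemma~\ref{lem:plan} there is the only step that fails for complete networks.

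\section{Probabilistic preliminaries}\label{sec:prelim}

We use a weighted form of Janson's version of Suen's inequality.

\begin{lemma}[{\citealp[Theorem~10]{Janson98}}]\label{lem:suen}
Let $(I_\gamma)$ be a finite family of indicator variables, each determined by a nonempty subset of a family of independent variables. Write $\gamma\sim\gamma'$ if the subsets intersect, allowing $\gamma=\gamma'$. For weights $\pi_\gamma\geq0$, put $Y=\sum_\gamma\pi_\gamma I_\gamma$, $\mu=\E Y$,
\[
\bar\Delta=\sum_\gamma\sum_{\gamma'\sim\gamma}\pi_\gamma\pi_{\gamma'}\E[I_\gamma I_{\gamma'}]
\qquad\text{and}\qquad
\delta=\max_\gamma\sum_{\gamma'\sim\gamma}\pi_{\gamma'}\E I_{\gamma'}.
\]
If $\mu>0$, then $\Prob(Y<\mu/2)\leq\exp\big(-\min\{\mu^2/(16\bar\Delta),\,\mu/(12\delta)\}\big)$.
\end{lemma}

Janson's theorem gives this for unit weights. Integer weights follow by repeating variables, rational weights by scaling, and real weights by approximation.

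We will reveal values of $f$ one at a time. A \emph{history} consists of the revealed entries and their values, together with a set of \emph{old} symbols that includes all their inputs and values. Given a history, the unrevealed values are independent and uniform. A newly revealed value is a \emph{collision} if it is already old. With $m$ old symbols, this has probability at most $m/k$.

\begin{proof}[Proof of Lemma~\ref{lem:query}]
We may assume that no entry is looked up twice. Call a look-up a \emph{hit} if its value is an input of an entry looked up earlier. Each look-up is a hit with conditional probability at most $m/k$.

Suppose that $x$ is an equilibrium, and take any cycle of $D$. Let $i$ be the player on it whose entry at $x$ is looked up last. Its value $x_i$ is an input of the entry of the next player on the cycle, so this look-up is a hit. The players with a hit thus meet every cycle, and there are at least $\tau=\tau(D)$ hits. This has probability at most $\binom m\tau(m/k)^\tau$.
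\end{proof}

\section{The number of equilibria}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
We compute factorial moments. Consider an $m$-tuple of distinct profiles in which player $i$ has $d_i$ different actions and $d_i'$ different entries. The profiles can all be equilibria only if equal entries go with equal actions. In that case $d_i'\geq d_i$, and the probability is $k^{-\sum d_i'}$. Each pattern of equalities is shared by $O(k^{\sum d_i})$ tuples, so the tuples with some $d_i'>d_i$ contribute $o(1)$.

If $d_i'=d_i$ for all $i$, then two profiles that agree at $i$ also agree on $N(i)$. By strong connectivity they agree everywhere. So we need only consider tuples in which no symbol is shared. There are $(1+o(1))k^{nm}$ of these, and each consists of equilibria with probability $k^{-nm}$.

Condition on such a tuple consisting of equilibria, and specify $m'$ of them. The absence of silent deviations from these forbids $m'\ell(k-1)$ distinct pairs of an entry and a value, with at most $m$ pairs for any entry. Only $O(1)$ pairs involve an entry fixed by the conditioning. Those are automatically avoided, because the equilibria share no symbol. So the probability tends to $e^{-m'\ell}=q^{m'}$. By inclusion--exclusion, the joint factorial moment of order $(m_1,m_2)$ tends to $q^{m_1}(1-q)^{m_2}$. The method of moments \citep[Theorem~1.23]{Bollobas01} completes the proof.
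\end{proof}

\section{Words, tokens and plans}\label{sec:words}

This section is deterministic. Fix a branching network $D$ and a vertex $h$ of in-degree at least two. Take a shortest cycle through $h$, and write it as $h=c_d\to c_{d-1}\to\dots\to c_1\to h$. It contains only one in-neighbour of $h$, so we may fix another in-neighbour $z$ outside it.

\subsection{Runs}

Given a nonempty set $S_0$ of players and a word $J_1J_2\cdots$, define the \emph{stale sets}
\[
S_m=(S_{m-1}\setminus J_m)\cup\{j: i\to j\text{ for some }i\in S_{m-1}\cap J_m\}.
\]
They are nonempty. The \emph{gates} of the word are the pairs $(m,i)$ with $i\in S_{m-1}\cap J_m$. For each $j\in N(i)$, the \emph{$j$-parent} of $(m,i)$ is the last gate of $j$ before time $m$, if there is one. Ancestors and descendants are defined from parents in the usual way.

A \emph{run} is a sequence of profiles $x^0,x^1,\dots$ in which the symbol of $i$ may change at time $m$ only if $(m,i)$ is a gate. This gate \emph{reads} $e_i(x^{m-1})$ and \emph{writes} $x^m_i$. It \emph{agrees} with a table if the table assigns the written symbol to the entry read. A run is \emph{clean} if the written symbols differ from each other and from those in $x^0$. Two facts follow from the definitions.
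\begin{enumerate}[label=(R\arabic*),nosep]
\item After a gate $g$ of player $i$, some input of $g$ is overwritten before the next gate of $i$. So in a clean run each gate reads an entry that no earlier gate has read.
\item Suppose that all gates agree with $f$, and all players outside $S_0$ are satisfied at $x^0$. Then $x^m=x^0\cdot J_1\cdots J_m$, and all players outside $S_m$ are satisfied at $x^m$.
\end{enumerate}
Put $S^*=[n]\setminus\{h\}$.

\begin{lemma}\label{lem:prime}
There is a sequential word $\sP$ that takes every nonempty stale set to $S^*$.
\end{lemma}
\begin{proof}
Consider the stale sets that can be obtained from $\{h\}$ by sequential words, and let $m\leq n-1$ be their largest size. Let $S$ be such a set of size $m$, with $i\in S$, $j\notin S$ and $i\to j$. The letter $i$ gives a set containing $(S\setminus\{i\})\cup\{j\}$, and by maximality it gives exactly this set.

Such steps let us exchange any $i\in S$ for any $j\notin S$. Indeed, take a path from $i$ to $j$. Advance the last member of $S$ on it to $j$, then the previous member to the place just vacated, and so on. Hence every set of size $m$ can be obtained. If $m\leq n-2$, one of these sets contains some vertex and omits two of its out-neighbours, and playing that vertex gives a larger set. So $m=n-1$, and some word $w$ takes $\{h\}$ to $S^*$.

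Let $\sP$ list the players other than $h$ in order of decreasing distance to $h$, followed by $w$ and then $h$. The first part makes $h$ stale. The rule for stale sets is monotone under inclusion, so $w$ then gives a superset of $S^*$. The last letter removes $h$.
\end{proof}

\subsection{A sliding puzzle}

A \emph{walk} is a sequential word $i_1i_2\cdots$ with $i_{m+1}\to i_m$ for all $m$. A \emph{loop} is a word $w$ ending in $h$ such that $hw$ is a walk. If $hw$ is a walk and $w$ is started with stale set $S^*$, then every letter of $w$ is a gate, and after it everyone else is stale. In particular, loops take $S^*$ to $S^*$.

We picture a walk as follows. Just before $i_m$ is played, there is a \emph{hole} at $i_m$, and every other vertex holds a \emph{token} carrying that player's symbol. The gate at $i_m$ reads the symbol at $i_{m+1}$, which is about to be overwritten. We say that the token at $i_{m+1}$ \emph{slides} to $i_m$, and carries the newly written symbol from then on. The hole is now at $i_{m+1}$.

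A \emph{position} consists of the location of the hole and a colouring of the tokens in black and white. Every arc lies on a cycle, and sliding repeatedly around a cycle eventually restores the position. So slides can be undone by further slides, and they divide the positions into equivalence classes.

\begin{lemma}\label{lem:puzzle}
If a position has tokens of both colours, then in some equivalent position the in-neighbours of the hole hold tokens of both colours.
\end{lemma}
\begin{proof}
Suppose not, and bring the hole to $h$. Sliding around the cycle $c_1,\dots,c_d$ brings each of its tokens in turn to $c_1$ with the hole at $h$, and does not disturb $z$. So all these tokens have the colour of the token at $z$, say black.

Let $S$ be a maximal set of at least two vertices such that $D[S]$ is strongly connected and, in some equivalent position, $S$ holds the hole and only black tokens. If $S\neq[n]$, there is a path $p\to v_1\to\dots\to v_m\to p'$ with $m\geq1$, with $p,p'\in S$ possibly equal, and with all $v_i$ outside $S$. Move the hole within $S$ to $p'$. Since $p'$ has an in-neighbour in $S$, the token at $v_m$ is black. Now move the hole through $v_m,\dots,v_1$ to $p$. The tokens on the path advance by one place, the set $S$ again holds the hole and only black tokens, and $v_1$ receives a black token. After $m$ repetitions all the $v_i$ hold black tokens, contradicting maximality. So $S=[n]$ and all tokens are black, a contradiction.
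\end{proof}

\subsection{Blocks can be decoded}

\begin{lemma}\label{lem:spread}
There is a loop $\sU$ with the following property. If $\sU$ directly follows a gate $g$ of $h$ that leaves the stale set $S^*$, then every symbol present at the end of $\sU$ is written by a descendant of $g$.
\end{lemma}
\begin{proof}
Start with the hole at $c_1$, the token at $h$ black and all others white. Whenever a token slides into a hole that has a black in-neighbour, colour it black. Black tokens then carry symbols written by $g$ or its descendants.

Take an attainable position with as many black tokens as possible. No later slide changes a colour, so every equivalent position is attainable. If a white token remained, Lemma~\ref{lem:puzzle} would allow a slide that turns it black. So all tokens are black. Continue the walk for at least one more letter, and stop after a letter $h$.
\end{proof}

Let $\sC$ be the loop $c_1\cdots c_d$. Let $\sZ$ be a loop that starts with $z$ and contains $h$ only at its end. We define two \emph{blocks},
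\[
\sB_0=\sZ\,\sC^n\,\sU\qquad\text{and}\qquad\sB_1=\sC^n\,\sZ\,\sU.
\]
They are loops, and they contain every player. They have the same letters with the same multiplicities, so they are equally likely under $\rho$. The \emph{pivot} of a block is the gate just before $\sU$.

\begin{lemma}\label{lem:decode}
Let $v_2,\dots,v_r$ be words, possibly empty, that take $S^*$ to $S^*$. For $\sigma\in\{0,1\}^r$ put $w(\sigma)=\sB_{\sigma_1}v_2\sB_{\sigma_2}\cdots v_r\sB_{\sigma_r}$. Let $\phi$ be an injective map from a set of entries to symbols, and let $\alpha$ be a symbol. There is at most one $\sigma$ for which $w(\sigma)$ has a clean run, started with stale set $S^*$, such that $\alpha$ is present at the end and the gate writing $\alpha$ and all its ancestors agree with $\phi$.
\end{lemma}
\begin{proof}
We recover $\sigma$ from $\phi$ and $\alpha$. Suppose that we know the symbol written by one of the gates in question. Since $\phi$ is injective, we know the entry it read, and hence the symbols written by its parents. Lemma~\ref{lem:spread} gives a chain of parents from the gate writing $\alpha$ to the last pivot. This chain runs through $\sU$, so it does not depend on $\sigma$.

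From the pivot, pass to its $c_1$-parent, then to the $c_2$-parent of that gate, and so on around the cycle, arriving at an earlier gate $g$ of $h$. Each step goes back at most to the preceding copy of $\sC$, so $g$ lies in $\sC^n$. In $\sB_0$ the pivot also lies in $\sC^n$, which does not contain $z$. So $g$ and the pivot have the same input from $z$. In $\sB_1$ there is a gate of $z$ between them, and their inputs from $z$ differ because the run is clean. This determines $\sigma_r$.

We now know the word $v_r\sB_{\sigma_r}$, and therefore its gates. Follow parents back to a symbol that is present at the end of the previous block, and repeat.
\end{proof}

\subsection{Plans}

We next describe how a trajectory will end. Black tokens will carry symbols that we do not care about, and white tokens will carry prescribed symbols. With the hole at $i$, a \emph{move} slides the token at some $j\in N(i)$ to $i$ in one of three ways.
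\begin{itemize}[nosep]
\item In a \emph{black move}, the token is black and stays black.
\item In a \emph{white move}, all tokens on $N(i)$ are white, and the token stays white.
\item In a \emph{steering move}, the token and at least one other token on $N(i)$ are black, and the sliding token turns white.
\end{itemize}

\begin{definition}
A \emph{plan} $\Pi$ is a sequence of moves starting from the position with the hole at $c_1$ and all tokens black. Its word $w_\Pi$ lists the location of the hole before each move.
\end{definition}

Suppose that $\Pi$ has $s$ steering moves, made with the hole at $i_1,\dots,i_s$. Then $s<n$. A \emph{target} is a tuple $u\in A_{i_1}\times\dots\times A_{i_s}$. If the word $w_\Pi$ is played and the best responses at the steering moves are $u_1,\dots,u_s$, then every symbol ever carried by a white token is determined by $u$ and $O(1)$ values of $f$. We call these the \emph{white symbols}. If $a$ is an equilibrium and $u=(a_{i_1},\dots,a_{i_s})$, then all white symbols belong to $a$.

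\begin{lemma}\label{lem:plan}
Suppose that $D$ is incomplete, and let $F$ be a set of $\tau(D)$ vertices meeting every cycle. There is a plan with $\tau(D)$ steering moves that ends with white tokens exactly on $F$.
\end{lemma}
\begin{proof}
Some two vertices do not form a cycle, so $|F|\leq n-2$. Fix a final position with white tokens exactly on $F$. It has at least one black token. Among the positions from which moves lead to it, choose one with the most black tokens.

Consider any position with the hole at $j$, and any arc $j\to i$. This position arises by a move from one with the hole at $i$. The move is black if the token at $i$ is black. It is white if that token and all tokens on $N(i)\setminus\{j\}$ are white. Otherwise it is a steering move, and the earlier position has one more black token.

By maximality, the last case does not occur for our chosen position, so undoing any slide gives another maximal position. Hence its whole equivalence class consists of maximal positions, and the last case never occurs in this class. If there were a white token, Lemma~\ref{lem:puzzle} would give a position in the class with the hole at some $i$, a white token at some $j\in N(i)$ and a black token elsewhere in $N(i)$. Sliding the token at $j$ would produce the last case. So all tokens are black, and we may put the hole at $c_1$. Each steering move creates one white token, so there are $|F|$ of them.
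\end{proof}

\section{One unrevealed entry gives many starting points}\label{sec:seeds}

In this section and the next, $D$ is a fixed branching network, possibly complete, and $L$ is an integer with $(\log k)^2\leq L\leq k^{1/20}$.

\begin{lemma}\label{lem:seed}
Suppose that we are given a history, a profile $y$ whose symbols are old, and a player $j$ such that $e_j(y)$ is unrevealed. There is a procedure that stops at its first collision, if any, and reveals $O(L\log L)$ entries. Each of these is $e_j(y)$ or has an input that was not old at the outset. If there is no collision, the procedure finds profiles $y^1,\dots,y^L$ such that:
\begin{enumerate}[label=\textup{(S\arabic*)},nosep]
\item $y^l=y\cdot w^l$, where the $w^l$ are sequential words of a common length $O(\log L)$;
\item the symbols of these profiles are old, and no two of the profiles share a symbol;
\item $h$ is known to be satisfied at $y^l$, and $e_i(y^l)$ is unrevealed for all $i\neq h$.
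\end{enumerate}
\end{lemma}

We call such a family of profiles a \emph{seed for $y$}.

\begin{proof}
We describe the procedure assuming that no collision occurs. Let $\sO_j$ list all players in order of increasing distance from $j$. To \emph{launch} from $e_j(y)$ is to play $\sO_j\sP$ from $y$, revealing entries as needed. Give this word the initial stale set $\{j\}$. Every letter of $\sO_j$ is a gate, so after $\sO_j$ the players who are not stale are satisfied, and (R2) applies from then on.

Every gate but the first has an input written during the launch. By (R1) and induction, each gate reads an unrevealed entry and writes a new symbol, and the run is clean. The launch ends with stale set $S^*$, at a profile $y'$ made entirely of new symbols. Any letter $i\neq h$ played next would be a gate, so the same reasoning shows that $y'$ satisfies (S3).

Launch once from $e_j(y)$. Let $E_m$ be the set of entries at the profiles $y'\cdot w$, where $w$ is sequential and has length at most $m$. The values on $E_{m-1}$ determine the set $E_m$. Reveal $E_0,E_1,\dots$ in turn, but stop, without revealing it, at the first $E_m$ that contains at least $L$ unrevealed entries. All inputs of these entries are symbols produced by the procedure.

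Choose $r=O(\log L)$ such that $m_0=r|\sB_0|$ satisfies $2^r>(m_0+1)L+|\sO_j\sP|$. We claim that we stop with $m\leq m_0$. If not, the procedure reveals fewer than $2^r$ entries up to and including $E_{m_0}$, and their values are distinct and new. By the induction above, each word $\sB_{\sigma_1}\cdots\sB_{\sigma_r}$ played from $y'$ gives a clean run that reads only these entries. By Lemma~\ref{lem:decode}, the $2^r$ runs end with different symbols at $h$, which is impossible.

We now have $L$ distinct unrevealed entries, each at a profile $y'\cdot w$ with $|w|=m$. Launch from each in turn, and let $y^1,\dots,y^L$ be the resulting profiles. Apart from its first entry, a launch reveals only entries with an input that it has produced itself. So it reveals neither the first entry of another launch nor an entry at the final profile of another launch. This gives (S1)--(S3).
\end{proof}

\section{Every seed can be steered}\label{sec:steer}

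\begin{lemma}\label{lem:steer}
Fix $\rho$ and a plan $\Pi$ with $s\geq1$ steering moves. There are constants $c,C,K>0$ such that the following holds for large $k$, with $t=\lceil K\log k\rceil$. Condition on a history with at most $k^{1/10}$ old symbols that contains a seed for $y$, and fix a target $u$. For the dynamic started at $y$, let $\mathcal E_u$ be the event that its first $t$ letters end with $w_\Pi$ and the best responses at the steering moves are $u_1,\dots,u_s$. With probability at least $1-e^{-cL}$ over $f$, we have $\Prob(\mathcal E_u\mid f)>0$ and, if $s\leq\tau(D)$,
\[
\Prob(\mathcal E_u\mid f)\geq L^{-C}k^{-s}.
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(D)$. Reveal the $O(1)$ entries read at the white moves, condition on their values, and declare the white symbols old. Discard any $y^l$ that contains a white symbol. At least $L/2$ profiles remain, and they still satisfy (S3). Put
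\[
r=\big\lceil\log_2\big(L^{n+2}k^{\max\{s-\tau,0\}}\big)\big\rceil,\qquad R=\lceil2n\log_2k\rceil,\qquad\Gamma=nt.
\]
A word of length at most $t$ has at most $\Gamma$ gates, and $\Gamma=O(\sqrt L)$.

\medskip\noindent\emph{Routes.} We define a distribution $\pi$ on pairs $(l,w)$. The index $l$ is uniform among those remaining. Independently, $w$ is the word of length $t-|w^l|$ given by
\[
w=(\text{random stretch})\ \sP\ (\text{code stretch})\ w_\Pi.
\]
The code stretch consists of $nr$ blocks, each independently $\sB_0$ or $\sB_1$ with equal probability. We divide it into $n$ \emph{windows} of $r$ blocks.

For the random stretch, draw letters independently from $\rho$. Cut them into consecutive chunks of length $|\sP\sB_0|$, ignoring any remainder, and call a chunk \emph{special} if it is $\sP\sB_0$ or $\sP\sB_1$. If $K$ is large, the stretch has length at least $t/2$, and it has at least $nR$ special chunks with probability at least $1/2$. We condition on this event. Divide the first $nR$ special chunks into $n$ consecutive groups of $R$. Each group gives a \emph{window}, running from the start of its first block to the end of its last.

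Every window has the form considered in Lemma~\ref{lem:decode}. Its \emph{bits}, which record whether each of its designated blocks is $\sB_0$ or $\sB_1$, are independent and uniform given the rest of the word.

Start $w$ at $y^l$ with stale set $S^*$. The code stretch and $w_\Pi$ together form a walk, all of whose letters are gates. Call a gate \emph{black} if it precedes the plan or is a black move, and let $v=v(w)$ be the number of black gates. A \emph{route} $\gamma$ consists of a pair $(l,w)$ and an assignment of distinct symbols that are not old, called \emph{labels}, to the black gates. Each label must belong to the player of its gate. A route defines a run in which black gates write their labels and the other gates write the appropriate white symbols. The black gates and steering gates are \emph{tested}. Let $I_\gamma$ indicate that all tested gates agree with $f$, and put $\pi_\gamma=\pi(l,w)$.

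Each tested entry either has a label as an input, or is $e_i(y^l)$ for some $i\neq h$. So it is unrevealed. The tested entries are also distinct. Indeed, labels and symbols of $y^l$ never reappear once overwritten, and each tested gate has such an input that is overwritten before the same player's next gate. This follows from (R1) for gates before the plan. For gates in the plan, the input is the symbol of the sliding token.

Hence $\E I_\gamma=k^{-v-s}$. Each $(l,w)$ has $(1-o(1))k^v$ labellings, so $Y=\sum_\gamma\pi_\gamma I_\gamma$ has mean
\[
\mu=(1-o(1))k^{-s}.
\]

If $I_\gamma=1$, then by (R2) the route is the true trajectory of $w$ from $y^l$. So at most one labelling of each $(l,w)$ has $I_\gamma=1$, and when one does, the word $w^lw$ produces $\mathcal E_u$. For some $l$, the words $w$ for which this happens have $\pi$-probability at least $Y$. The $\rho$-probability of $w^lw$ is at least $e^{-O(r+\log L)}$ times the $\pi$-probability of $w$. Therefore
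\[
\Prob(\mathcal E_u\mid f)\geq e^{-O(r+\log L)}\,Y.
\]
When $s\leq\tau$ we have $r=O(\log L)$. By Lemma~\ref{lem:suen}, it now suffices to prove that $\delta=O(\mu/L)$ and $\bar\Delta=O(\mu^2/L)$. Here $\gamma\sim\gamma'$ means that the two routes test a common entry.

Fix a route $\gamma$ with index $l$. Consider routes $\gamma'\sim\gamma$ with index $l'$ and word $w'$, and write $v=v(w')$. If $l'\neq l$, then by (S2) a common entry has an input that is a label of both routes. At most $\Gamma^2k^{v-1}$ labellings of $(l',w')$ share a label with $\gamma$. Thus
\[
\delta\leq k^{-s}(2/L+\Gamma^2/k)=O(\mu/L).
\]
For $\bar\Delta$ it is enough to show that
\begin{equation}\label{eq:overlap}
\sum_{\gamma'\sim\gamma}\pi_{\gamma'}\,\Prob(I_{\gamma'}=1\mid I_\gamma=1)=O(k^{-s}/L).
\end{equation}

\medskip\noindent\emph{Counting overlaps.} We may restrict to routes $\gamma'$ that assign the same values as $\gamma$ to all common entries. Let $Q\neq\emptyset$ be the set of tested gates of $\gamma'$ whose entries are tested by $\gamma$, and let $\lambda\leq s$ be the number of steering gates in $Q$. Let $B$ be the set of black gates outside $Q$ that are parents of gates in $Q$, and put $b=|B|$. Thus every black parent of a gate in $Q$ lies in $Q\cup B$.

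\begin{claim}\label{cl:count}
For given $(l',w')$, $b$ and $\lambda$, the sum of $\Prob(I_{\gamma'}=1\mid I_\gamma=1)$ over the corresponding labellings is at most $\Gamma^{2b}k^{\lambda-b-s}$.
\end{claim}
\begin{proof}
The labels on $B$ are inputs of entries tested by $\gamma$, and they are not old, so they are labels of $\gamma$. There are thus at most $\Gamma^{2b}$ choices for $B$ and its labels.

These choices determine $Q$ and its labels. To see this, go through the tested gates in order. A gate lies in $Q$ exactly when its black parents lie in $Q\cup B$ and its entry, which is then known, is tested by $\gamma$. In that case it writes the same symbol as in $\gamma$.

The remaining $v-(|Q|-\lambda)-b$ black gates have at most $k$ labels each. Every resulting route has conditional probability $k^{-(v+s-|Q|)}$, and multiplying gives the claim.
\end{proof}

The terms of \eqref{eq:overlap} with $b>\lambda$ therefore sum to $O(k^{-s}\Gamma^{2n}/k)$. If $b=\lambda=0$, an earliest gate of $Q$ has no black parent. All its inputs then lie in $y^{l'}$, which forces $l'=l$. These terms sum to at most $2k^{-s}/L$.

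It remains to treat the case $\lambda\geq1$ and $b\leq\lambda$. Call a window of $w'$ \emph{covered} if it contains no gate of $B$, and some symbol present at its end is written by a gate of $Q$.

\begin{claim}\label{cl:cover}
If $\lambda\geq1$ and $b\leq\lambda$, then some window of the code stretch is covered. If also $b<\tau$, then some window of the random stretch is covered.
\end{claim}
\begin{proof}
Follow the tokens through the code stretch and the plan. The steering gates in $Q$ turn $\lambda$ different tokens white, and each reads the last black symbol of its token. The last of these gates also reads the symbol of a token that is still black afterwards. So $\lambda+1$ different tokens carry, at some time during the plan, a label that is read by a gate in $Q$.

No symbol is carried by two tokens, and $b\leq\lambda$. So one of these tokens never carries a label written by a gate of $B$. The gate that gave it the label in question is then in $Q$. That gate read the token's previous label, whose gate is therefore also in $Q$, and so on back through the whole code stretch. Hence a symbol written by $Q$ is present at the end of every code window. Since $b<n$, one of these windows has no gate of $B$, and it is covered.

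Now suppose that $b<\tau$. Then some cycle of $D$ avoids all players who have a gate in $B$. Take the gate of $Q$ that witnesses the covered code window. It lies in the last block, as every block contains every player. Follow parents from it, backwards along a shortest path from the cycle to its player. Each step goes back at most one block, and $r>n$, so we stay in the window and hence in $Q$. We arrive at a gate of $Q$ belonging to a player on the cycle.

From there, follow parents backwards around the cycle until we meet a symbol of $y^{l'}$. None of these gates is in $B$, so all are in $Q$. At every earlier time, one of the symbols on this chain is present. No symbol of $y^{l'}$ survives to the end of a window. So a symbol written by $Q$ is present at the end of every window of the random stretch, and again one of these windows avoids $B$.
\end{proof}

Let $\phi$ send the entry of each black gate of $\gamma$ to its label. This map is injective and takes at most $\Gamma$ values. In a covered window, the witnessing gate and all its ancestors within the window are black gates in $Q$, so they agree with $\phi$. By Lemma~\ref{lem:decode}, once the rest of the word is fixed, at most $\Gamma$ choices of the window's bits allow it to be covered under some labelling. So the words that admit a covered code window have $\pi$-probability at most $n\Gamma2^{-r}$. Those that admit a covered window in the random stretch have $\pi$-probability at most $n\Gamma2^{-R}$.

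By Claims~\ref{cl:count} and~\ref{cl:cover}, the terms of \eqref{eq:overlap} with $\tau\leq b\leq\lambda$ sum to
\[
O\big(k^{-s}\cdot\Gamma^{2s}k^{s-\tau}\cdot\Gamma2^{-r}\big)=O(k^{-s}/L).
\]
The remaining terms, which have $b<\tau$, sum to
\[
O\big(k^{-s}\cdot\Gamma^{2s}k^{s}\cdot\Gamma2^{-R}\big)=O(k^{-s}/L).
\]
This proves \eqref{eq:overlap}, and with it the lemma.
\end{proof}

\section{All live profiles can reach a common distribution}\label{sec:regen}

\begin{proof}[Proof of Theorem~\ref{thm:regen}]
Take $F$ and $\Pi$ from Lemma~\ref{lem:plan}, and identify the targets with $[k]^\tau$. Let $w_F$ list the players outside $F$ in topological order. The result of playing $w_F$ depends only on the symbols on $F$. Let $\Phi(u)$ be this result when $F$ holds the final white symbols for the target $u$. Then (a) holds. If $a$ is an equilibrium and $u$ is read off from $a$, then $\Phi(u)=a$, which gives (b).

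For (c), put $L=\lceil(\log k)^2\rceil$ and fix a profile $x$. Reveal the $n$ entries at $x$, and let $U$ be the set of unsatisfied players. A given set $U$ occurs with probability at most $k^{-(n-|U|)}$.

For each arc $i\to j$ with $i\in U$, the entry $e_j(x\cdot i)$ differs from $e_j(x)$ exactly in its input from $i$. These entries are therefore distinct and unrevealed, and their inputs are old. Apply Lemma~\ref{lem:seed} to them in turn, stopping when we first obtain a seed. A failed attempt leaves the starting entries of the later attempts unrevealed. There are always $O(L\log L)$ old symbols, so each attempt fails with conditional probability at most $(\log k)^5/k$.

If $x$ is live, at least $|U|+1$ attempts are available. So the probability that $x$ is live and we find no seed is at most
\[
\sum_{U}k^{-(n-|U|)}\left(\frac{(\log k)^5}{k}\right)^{|U|+1}=k^{-n-1}(\log k)^{O(1)}.
\]
When we do find a seed, for some $x\cdot i$, apply Lemma~\ref{lem:steer} to each target. A union bound over $x$ and $u$ gives a total failure probability of at most $k^{-1}(\log k)^{O(1)}+k^{n+\tau}e^{-cL}=o(1)$.

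Outside this failure event, let $x$ be live. For each $u$, with probability at least $(\log k)^{-O(1)}k^{-\tau}$, the dynamic plays $i$, then realises $\mathcal E_u$, and then plays $w_F$. It is then at $\Phi(u)$. These events are disjoint for different $u$, and they all take $1+\lceil K\log k\rceil+|w_F|$ steps. This proves (c).
\end{proof}

\section{Large sparse networks}\label{sec:large}

We prove Theorem~\ref{thm:large} by putting the players at their equilibrium actions one at a time. Each step uses Lemma~\ref{lem:steer} on at most five players. Only finitely many networks and plans arise in this way, so all constants in this section are absolute. We take $\rho$ uniform on singletons.

Let $G$ be as in the theorem, with $n$ vertices and maximum degree $\Delta$. It contains an induced path on three vertices. So there are sets $W_3\subset W_4\subset\dots\subset W_n=[n]$ with $|W_m|=m$ such that every $G[W_m]$ is connected and $G[W_3]$ is a path. Call a profile of a game on $G[W_m]$ \emph{restless} if it is not an equilibrium but all leaves of $G[W_m]$ are satisfied. Letting the leaves best respond gives a restless profile or an equilibrium.

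\begin{lemma}\label{lem:second}
The number $Z_m$ of equilibria of a random game on $G[W_m]$ satisfies $\E Z_m=1$ and $\E Z_m^2\leq3$.
\end{lemma}
\begin{proof}
Each of the $k^m$ profiles is an equilibrium with probability $k^{-m}$. Suppose that two profiles differ exactly on $S\neq\emptyset$, and let $\partial S$ be the set of vertices outside $S$ with a neighbour in $S$. Both are equilibria with probability at most $k^{-m-|S|-|\partial S|}$, and there are at most $k^{m+|S|}$ such pairs. Only $S=W_m$ has $\partial S=\emptyset$. Otherwise $S$ is a union of components of $G[W_m]-\partial S$, of which there are at most $\Delta|\partial S|$. Hence $\E Z_m^2\leq2+\sum_{b\geq1}(n2^\Delta/k)^b\leq3$.
\end{proof}

Let $v_3$ be the centre of the path $G[W_3]$. For $m\geq4$, let $p_m$ be the vertex of $W_m\setminus W_{m-1}$, and choose a neighbour $p'_m\in W_{m-1}$. Choose a connected set $H'_m\subseteq W_{m-1}$ of three vertices that contains $p_m'$, and a vertex $v_m\in H'_m$ adjacent to the other two.

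Call a game on $G[W_m]$ \emph{good} if it has fewer than $k$ equilibria and has the following property. For every equilibrium $a$ and every action $\alpha$ of $v_m$, every restless profile reaches a profile in which $v_m$ plays $\alpha$ and, if $m\geq4$, player $p_m$ plays $a_{p_m}$.

\begin{lemma}\label{lem:good}
A random game on $G[W_m]$ is good with probability at least $1-4nk^{-3/5}$.
\end{lemma}
\begin{proof}
We first choose a set $H$ and a plan on $G[H]$. Initial black moves let us start with the hole anywhere. For $m=3$, take $H=W_3$ and make one steering move at $v_3$. For $m\geq4$ there are two cases.
\begin{itemize}[nosep]
\item If $p_m$ has a second neighbour in $W_{m-1}$, let $H$ consist of $H'_m$, $p_m$ and that neighbour. Make a steering move of the token at $p'_m$ to $p_m$.
\item Otherwise let $H=H'_m\cup\{p_m\}$. Make a steering move of the token at $p_m$ to $p'_m$, and then a white move of this token back to $p_m$.
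\end{itemize}
In both cases the hole is now at $p'_m$, and the only white token is at $p_m$. Bring the hole to $v_m$ by at most one black move, and make a steering move there within $H_m'$.

The network $G[H]$ is branching. Take the last coordinate of the target to be $\alpha$. For $m\geq4$, take the first to be $a_{p_m}$ in the first case and $a_{p'_m}$ in the second. Whatever the players of $W_m\setminus H$ are playing, the plan then ends with the required actions. So it suffices to show that, from every restless profile, the plan can be carried out for every target.

Put $L=\lfloor k^{1/20}\rfloor$, fix a profile $x$ and reveal its entries. If $x$ is restless with unsatisfied set $U$, make the following attempt for each $i\in U$ and each of two neighbours $j$ of $i$, stopping at the first success. Move $i$. Take a shortest path in $G[W_m]$ from $j$ to $H$, and move its players in order, except for the last. Then freeze everyone outside $H$, and apply Lemma~\ref{lem:seed} to the game on $G[H]$ and the last player of the path. Abandon the attempt at any collision.

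Each attempt starts from its own entry $e_j(x\cdot i)$. Every other entry that it reveals has an input that it has produced itself. So all the entries needed are unrevealed, as in Section~\ref{sec:regen}. The number of old symbols is $O(n(n+L\log L))\leq k^{1/10}$ throughout, so each attempt fails with conditional probability at most $k^{-4/5}$. Summing over $x$, the probability that some restless profile yields no seed is at most
\[
\sum_{U\neq\emptyset}k^{m}\,k^{-(m-|U|)}\,k^{-8|U|/5}\leq(1+k^{-3/5})^n-1\leq2nk^{-3/5}.
\]
The probability that the conclusion of Lemma~\ref{lem:steer} fails for some $x$ and some target is at most $k^{n+2}e^{-cL}\leq1/k$. Finally, $\Prob(Z_m\geq k)\leq1/k$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By Lemma~\ref{lem:second}, an equilibrium exists with probability at least $(\E Z_n)^2/\E Z_n^2\geq1/3$.

For a profile $a$, let $g_m(a)$ be the game on $G[W_m]$ obtained by freezing the other players at $a$. For fixed $a$ this is a uniformly random game. It is independent of the event that the players outside $W_m$ are satisfied at $a$, which has probability $k^{-(n-m)}$. Sum over $a$, and use the Cauchy--Schwarz inequality with Lemmas~\ref{lem:second} and~\ref{lem:good}. The expected number of equilibria $a$ for which $g_m(a)$ is not good is
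\[
\E\big[Z_m\mathbf 1_{\{\text{not good}\}}\big]\leq\big(12nk^{-3/5}\big)^{1/2}.
\]
So with failure probability $O(n^{3/2}k^{-3/10})=O(k^{-1/4})$, the game $g_m(a)$ is good for every $m$ and every equilibrium $a$. Assume that this holds, and fix an equilibrium $a$.

Suppose that $m\geq4$, and that the current profile agrees with $a$ outside $W_m$ and is restless in $g_m(a)$. Since $g_{m-1}(a)$ has fewer than $k$ equilibria, some action $\alpha$ of $v_m$ is used in none of them. Follow a best-response path in $g_m(a)$ to a profile in which $p_m$ plays $a_{p_m}$ and $v_m$ plays $\alpha$. Then let the leaves of $G[W_{m-1}]$ best respond. As $v_m$ is not one of these leaves, the result is restless in $g_{m-1}(a)$, and it agrees with $a$ outside $W_{m-1}$.

Continue down to $m=3$. There we bring $v_3$ to $a_{v_3}$ and let the two leaves best respond, arriving at $a$. Thus every restless profile of the whole game reaches every equilibrium. If an equilibrium exists, the game is therefore weakly acyclic, and it is connected if $G$ has no leaves. Conditioning on the existence of an equilibrium multiplies the failure probability by at most $3$.
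\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Amiet et~al.(2021a)]{ACH21} B.~Amiet, A.~Collevecchio and K.~Hamza. When ``better'' is better than ``best''. \emph{Operations Research Letters} 49 (2021), 260--264.

\bibitem[Amiet et~al.(2021b)]{ACSZ21} B.~Amiet, A.~Collevecchio, M.~Scarsini and Z.~Zhong. Pure Nash equilibria and best-response dynamics in random games. \emph{Mathematics of Operations Research} 46 (2021), 1552--1572.

\bibitem[Aracena(2008)]{Aracena08} J.~Aracena. Maximum number of fixed points in regulatory Boolean networks. \emph{Bulletin of Mathematical Biology} 70 (2008), 1398--1409.

\bibitem[Bollob\'as(2001)]{Bollobas01} B.~Bollob\'as. \emph{Random Graphs}, second edition. Cambridge University Press, 2001.

\bibitem[Bollob\'as et~al.(1993)]{BGS93} B.~Bollob\'as, C.~Gotsman and E.~Shamir. Connectivity and dynamics for random subgraphs of the directed cube. \emph{Israel Journal of Mathematics} 83 (1993), 321--328.

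\bibitem[Daskalakis et~al.(2011)]{DDM11} C.~Daskalakis, A.~G.~Dimakis and E.~Mossel. Connectivity and equilibrium in random games. \emph{Annals of Applied Probability} 21 (2011), 987--1016.

\bibitem[Dilkina et~al.(2007)]{DGS07} B.~Dilkina, C.~P.~Gomes and A.~Sabharwal. The impact of network topology on pure Nash equilibria in graphical games. In \emph{Proceedings of AAAI}, 2007.

\bibitem[Gadouleau and Richard(2018)]{GR18} M.~Gadouleau and A.~Richard. On fixable families of Boolean networks. arXiv:1804.01931, 2018.

\bibitem[Goemans et~al.(2005)]{GMV05} M.~Goemans, V.~Mirrokni and A.~Vetta. Sink equilibria and convergence. In \emph{Proceedings of FOCS}, 2005.

\bibitem[Hart and Mas-Colell(2006)]{HM06} S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games and Economic Behavior} 57 (2006), 286--303.

\bibitem[Heinrich et~al.(2023)]{H23} T.~Heinrich, Y.~Jang, L.~Mungo, M.~Pangallo, A.~Scott, B.~Tarbush and S.~Wiese. Best-response dynamics, playing sequences, and convergence to equilibrium in random games. \emph{International Journal of Game Theory} 52 (2023), 703--735.

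\bibitem[Janson(1998)]{Janson98} S.~Janson. New versions of Suen's correlation inequality. \emph{Random Structures \& Algorithms} 13 (1998), 467--483.

\bibitem[Johnston et~al.(2023)Johnston, Savery, Scott and Tarbush]{JSST23} T.~Johnston, M.~Savery, A.~Scott and B.~Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023 (revised 2026).

\bibitem[Johnston et~al.(2026)Johnston, Savery, Scott and Tarbush]{JSST26} T.~Johnston, M.~Savery, A.~Scott and B.~Tarbush. Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965, 2026.

\bibitem[Karelas et~al.(2026)]{KLZ26} G.~N.~Karelas, G.~Lugosi and R.-R.~Zhang. Cycle structure of best-response dynamics in random bimatrix games. arXiv:2610.29153, 2026.

\bibitem[Kearns et~al.(2001)]{KLS01} M.~Kearns, M.~L.~Littman and S.~Singh. Graphical models for game theory. In \emph{Proceedings of UAI}, 2001.

\bibitem[Murski\u{\i}(1975)]{Murskii75} V.~L.~Murski\u{\i}. The existence of a finite basis of identities, and other properties of ``almost all'' finite algebras. \emph{Problemy Kibernetiki} 30 (1975), 43--56.

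\bibitem[Riis(2007)]{Riis07} S.~Riis. Information flows, graphs and their guessing numbers. \emph{Electronic Journal of Combinatorics} 14 (2007), R44.

\bibitem[Robert(1980)]{Robert80} F.~Robert. It\'erations sur des ensembles finis et automates cellulaires contractants. \emph{Linear Algebra and its Applications} 29 (1980), 393--412.

\bibitem[Wilson(1974)]{Wilson74} R.~M.~Wilson. Graph puzzles, homotopy, and the alternating group. \emph{Journal of Combinatorial Theory, Series B} 16 (1974), 86--96.

\bibitem[Young(1993)]{Young93} H.~P.~Young. The evolution of conventions. \emph{Econometrica} 61 (1993), 57--84.

\end{thebibliography}

\end{document}
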